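# On the Size of u-Minimal Strategies in Vector-Valued Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Kuroiwa's $u$-minimal solutions for matrix games with componentwise ordered vector losses, where both players use mixed strategies. We construct $n\times n$ games with losses in $\{0,1\}^n$ in which every $u$-minimal strategy uses a positive probability of at most $2^{-2^{\Omega(n)}}$. For scalar losses in $\{0,1\}$, probabilities below $n^{-O(n)}$ are never needed. We also prove that every game with integer losses has a rational $u$-minimal strategy, with a bound on its denominator which shows that the doubly exponential order is exact. The number of criteria in our examples grows with $n$.

## 1. Minimal Strategies of Vector-Valued Matrix Games

Let $\mathbf R^d$ be ordered by the cone $K=\mathbf R^d_+$, and let $\Delta_m$ be the simplex of probability vectors in $\mathbf R^m$. A *game* is an $m\times n$ array of vectors $g_{ij}\in\mathbf R^d$. If player 1 takes $p\in\Delta_m$ and player 2 answers with $q\in\Delta_n$, player 1 loses $f(p,q)=\sum_{i,j}p_iq_jg_{ij}$. We call $v_j(p)=\sum_i p_ig_{ij}$ the $j$-th *column at $p$*, and consider the problem

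$$\text{(VG)}\qquad \text{Minimize}\quad F(p)=f(p,\Delta_n)=\operatorname{conv}\{v_1(p),\dots,v_n(p)\}\qquad\text{subject to}\quad p\in\Delta_m .$$

This is the matrix case of the example in Section 1 of Kuroiwa [7]. Since the values of $F$ are compact, the criteria of [7] take the following form.

**Definition 1.1. (Set Relations)**
For nonempty compact $A,B\subset\mathbf R^d$,

$$A\le^l B\iff B\subset A+K,\qquad A\le^u B\iff A\subset B-K .$$

**Definition 1.2. (Minimal Strategies)**
A strategy $p\in\Delta_m$ is *$u$-minimal* if every $p'\in\Delta_m$ with $F(p')\le^uF(p)$ satisfies $F(p)\le^uF(p')$. Replacing $\le^u$ by $\le^l$ defines *$l$-minimal* strategies.

Put $h(p,w)=\max_j\langle w,v_j(p)\rangle$. By the separation theorem,

$$F(p')\le^uF(p)\iff h(p',w)\le h(p,w)\quad\text{for all }w\in K. \tag{1.1}$$

Kuroiwa recommends $l$-minimal solutions against a cooperative opponent and $u$-minimal solutions against a hostile one. Theorems 3.1 and 3.3 of [7] give the existence of both under parallel hypotheses. We ask whether these theorems can be improved to give a solution with a short description when the data are finite and small. For the $l$-type they can. For the $u$-type they cannot, and we determine the order of the worst case.

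## 2. Patience of Minimal Strategies

We use a measure of size which goes back to Everett [3].

**Definition 2.1. (Patience)**
The *patience* of $p\in\Delta_m$ is $1/\min\{p_i\mid p_i>0\}$.

For rational $p$, every common denominator is at least the patience. The closest earlier results are the following.

(i) An $n\times n$ game with $d=1$ and losses in $\{0,1\}$ has an optimal strategy of patience $n^{O(n)}$, and some such games require patience $n^{\Omega(n)}$. (Hansen, Ibsen-Jensen, Podolskii and Tsigaridas, [5])

(ii) For any $d$ and any strategy $p$, there is a $u$-minimal $\bar p$ with $F(\bar p)\le^uF(p)$. For $d=1$, the $u$-minimal strategies are the usual optimal strategies. (Hamel and Löhne, [4], who call them minimal strategies and also discuss their computation)

(iii) In concurrent reachability games, which are played over many stages and positions, nearly optimal strategies can require doubly exponential patience. (Hansen, Koucký and Miltersen, [6])

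We know of no lower bound for $u$-minimal strategies beyond the one inherited from (i). Our main result is that the behavior in (iii) already occurs in the one-stage bilinear problem (VG).

**Theorem 2.1. (Worst-Case Patience of $u$-type Solutions)**
For each $n\times n$ game with losses in $\{0,1\}^n$, take the infimum of the patience of its $u$-minimal strategies. Let $\Pi(n)$ be the largest of these numbers. Then, as $n\to\infty$,

$$\frac n{596}-O(1)\le\log_2\log_2\Pi(n)\le 2n+O(\log n).$$

The lower bound is proved in Section 3 and the upper bound in Section 4.

The lower bound uses repeated squaring, a device familiar from Khachiyan's example in semidefinite programming (see [8]) and from three-player equilibria [2]. Inclusions between polytopes are also known to encode arithmetic [1]. In those settings the arithmetic is imposed by constraints or equilibrium conditions. In (VG) the only constraint is $p\in\Delta_m$, and player 1 may choose freely among incomparable minimal values. The difficulty is to make the squaring survive every such choice.

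For the $l$-type, patience 1 is always enough.

**Proposition 2.1. (Pure $l$-type Solutions)**
Every game has an $l$-minimal strategy which is a vertex of $\Delta_m$.

*Proof.* Put $\ell(p,w)=\min_j\langle w,v_j(p)\rangle$. Then $F(p')\le^lF(p)$ if and only if $\ell(p',\cdot)\le\ell(p,\cdot)$ on $K$. The concave function $p\mapsto\int_{[0,1]^d}\ell(p,w)\,dw$ attains its minimum at a vertex $p$. If $F(p')\le^lF(p)$, the two integrals are equal. By continuity and homogeneity, $\ell(p',\cdot)=\ell(p,\cdot)$ on $K$. ∎

## 3. Lower Bound Theorems for u-Minimal Strategies

For $x,y,s\ge0$, put

$$\psi(x,y;s)=|x-s|+64\,|y-sx|-64y .$$

Here $s$ will be a probability, and $x,y$ will be the weights of two criteria. The two kinks of $\psi$ meet at $(x,y)=(s,s^2)$, which is the source of the squaring.

**Definition 3.1. (Wells)**
Let $0<\varepsilon\le2^{-8}$. A convex function $G:[0,\infty)\to\mathbf R$ is an *$\varepsilon$-well* if

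$$G(\varepsilon)\le-8\varepsilon\qquad\text{and}\qquad G(x)\ge64|x-\varepsilon|-20x\quad\text{for all }x\ge0 .$$

**Lemma 3.1. (Squaring of Wells)**
Let $G$ be an $\varepsilon$-well and $s\ge0$. There is $t\in(\varepsilon/2,3\varepsilon/2)$ such that:

(i) $\psi(x,y;t)\le\max\{G(x),\psi(x,y;s)\}$ for all $x,y\ge0$;

(ii) $G^+(y)=44y+\inf_{x\ge0}\max\{G(x),\psi(x,y;t)\}$ is a $t^2$-well.

*Proof.* The function $G(x)-64x^2$ is continuous on $(0,\infty)$ and negative at $\varepsilon$. It is at least $22\varepsilon-16\varepsilon^2>0$ at $\varepsilon/2$, and at least $2\varepsilon-144\varepsilon^2>0$ at $3\varepsilon/2$. Let $a<\varepsilon<b$ be its nearest zeros on the two sides of $\varepsilon$. Let $t$ be the point of $[a,b]$ nearest to $s$. Then

$$|t-\varepsilon|<\varepsilon/2,\qquad G(t)\le64t^2,\qquad 64t<3/8 .$$

Since $|y-tx|\le y+tx$, we have

$$\psi(x,y;t)\le|x-t|+64tx\le64t^2+2|x-t| . \tag{3.1}$$

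(i) We may assume $t\ne s$. Then $G(t)=64t^2$, and $t$ lies strictly between $s$ and $\varepsilon$. The following three cases cover all $x\ge0$.

- Suppose $x=t$, or $x$ is on the same side of $t$ as $s$. We have $(G(t)-G(\varepsilon))/|t-\varepsilon|\ge16$, so convexity gives $G(x)\ge64t^2+16|x-t|$. By (3.1), $G(x)\ge\psi(x,y;t)$.
- Suppose $x$ is on the other side of $t$ and $x\le1/64$. Then $|x-s|-|x-t|=|s-t|$. Hence $\psi(x,y;s)-\psi(x,y;t)\ge(1-64x)|s-t|\ge0$.
- Suppose $x>1/64$. Then $G(x)\ge44x-64\varepsilon\ge28x$, while the first inequality in (3.1) gives $\psi(x,y;t)\le2x$.

(ii) We have $64|y-t^2|\le64|y-tx|+64t|x-t|\le64|y-tx|+|x-t|$. Thus $\psi(x,y;t)\ge64|y-t^2|-64y$ for every $x$, and

$$G^+(y)\ge64|y-t^2|-20y .$$

In particular $G^+$ is finite. It is convex because $\max\{G(x),\psi(x,y;t)\}$ is jointly convex in $(x,y)$.

Next put $\lambda=16t^2/\varepsilon<36\varepsilon<1$ and $x=(1-\lambda)t+\lambda\varepsilon$. Then

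$$G(x)\le64t^2-8\lambda\varepsilon=-64t^2,\qquad |x-t|\le\lambda\varepsilon/2=8t^2 .$$

It follows that

$$\psi(x,t^2;t)=(1+64t)|x-t|-64t^2\le-53t^2 .$$

Hence $G^+(t^2)\le44t^2-53t^2<-8t^2$. Finally, $0<t^2\le2^{-8}$. ∎

**Example. (The Game $\Gamma_N$)**

Let $N\ge1$. Both the rows and the criteria are numbered $0,1,\dots,N+1$. We identify a vector $y\in\mathbf R^{N+2}$ with the affine function

$$\theta=(\theta_1,\dots,\theta_{N+1})\longmapsto y_0/4+y_1\theta_1+\dots+y_{N+1}\theta_{N+1}.$$

Put $\Lambda_k=44(\theta_1+\dots+\theta_k)$. The columns at $p$ are the following functions, where $\sigma,\tau\in\{1,-1\}$:

$$\begin{array}{ll}
\text{level }0: & 64\tau(\theta_1-2^{-8})-64\theta_1;\\[2pt]
\text{level }k\ \ (1\le k\le N): & \sigma(\theta_k-p_k)+64\tau(\theta_{k+1}-p_k\theta_k)-64\theta_{k+1}-\Lambda_k;\\[2pt]
\text{level }N+1: & p_{N+1}\theta_{N+1}-\Lambda_{N+1}.
\end{array}$$

Each expression is affine in $p$. So these are the columns of the game whose $i$-th row is obtained by taking $p$ to be the unit vector $e_i$. This game $\Gamma_N$ has $N+2$ rows, $4N+3$ columns and $N+2$ criteria. All coordinates of its losses are integers in $[-128,21]$.

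**Theorem 3.1. (Doubly Exponential Patience)**
Every $u$-minimal strategy $p$ of $\Gamma_N$ satisfies

$$2^{-9}<p_1<3\cdot2^{-9},\qquad \tfrac12p_k^2<p_{k+1}<\tfrac32p_k^2\quad(1\le k<N),\qquad p_{N+1}=0 . \tag{3.2}$$

In particular, $0<p_N<2^{-3\cdot2^N}$.

*Proof.* The maxima of the columns within the levels are

$$\begin{aligned}
\varphi_0(\theta)&=64|\theta_1-2^{-8}|-64\theta_1,\\
\varphi_k(\theta;p_k)&=\psi(\theta_k,\theta_{k+1};p_k)-\Lambda_k\qquad(1\le k\le N),\\
\varphi_{N+1}(\theta;p_{N+1})&=p_{N+1}\theta_{N+1}-\Lambda_{N+1}.
\end{aligned}$$

Their maximum is $h_p(\theta):=h(p,(1/4,\theta))$. All these functions are considered on the orthant $\theta\ge0$. By (1.1), homogeneity and continuity, $F(p')\le^uF(p)$ is equivalent to $h_{p'}\le h_p$.

Let $p$ be $u$-minimal. We construct a strategy $t$ which satisfies (3.2) and $h_t\le h_p$, and then show that $t=p$.

*Step 1: construction of $t$.* Once $t_1,\dots,t_k$ have been chosen, where $k\ge0$, put

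$$M_k=\max\{\varphi_0,\varphi_1(\cdot\,;t_1),\dots,\varphi_k(\cdot\,;t_k)\}.$$

This function depends only on $\theta_1,\dots,\theta_{k+1}$. Define

$$G_{k+1}(y)=\inf\{M_k+\Lambda_{k+1}\mid\theta_1,\dots,\theta_k\ge0,\ \theta_{k+1}=y\}.$$

Then $G_1(y)=64|y-2^{-8}|-20y$ is an $\varepsilon_1$-well for $\varepsilon_1=2^{-8}$.

Suppose $1\le k\le N$ and $G_k$ is an $\varepsilon_k$-well. Let $t_k$ be given by Lemma 3.1 for $G=G_k$ and $s=p_k$. We have

$$M_k+\Lambda_{k+1}=44\theta_{k+1}+\max\{M_{k-1}+\Lambda_k,\ \psi(\theta_k,\theta_{k+1};t_k)\}.$$

Taking the infimum first over $\theta_1,\dots,\theta_{k-1}$ and then over $\theta_k$ gives $G_{k+1}=G_k^+$. Thus $G_{k+1}$ is an $\varepsilon_{k+1}$-well with $\varepsilon_{k+1}=t_k^2$, and the construction continues.

Put $t_{N+1}=0$. The numbers $t_k$ satisfy the relations (3.2). Since $\frac32t_1<2^{-6}$ and $\frac32t_{k+1}<(\frac32t_k)^2$, we get $t_k<2^{-3\cdot2^k}$. Therefore $t_0:=1-\sum_{k\ge1}t_k>1/2$, and $t$ is a strategy.

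*Step 2: $h_t=h_p$.* By Lemma 3.1(i) and the inequality $G_k(\theta_k)\le M_{k-1}+\Lambda_k$,

$$\varphi_k(\cdot\,;t_k)\le\max\{M_{k-1},\varphi_k(\cdot\,;p_k)\}\qquad(1\le k\le N).$$

Induction gives $M_N\le h_p$. Also $\varphi_{N+1}(\cdot\,;0)\le\varphi_{N+1}(\cdot\,;p_{N+1})$. Hence $h_t\le h_p$, and the minimality of $p$ gives $h_t=h_p$.

*Step 3: $t=p$.* Finitely many hyperplanes cannot cover a nonempty open set. So an affine function which equals $h_t=h_p$ on a nonempty open subset of the orthant must be one of the columns at $p$.

Fix $1\le k\le N$. Since $G_k(\varepsilon_k)<0$, there is a point $\theta\ge0$ with

$$\theta_k=\varepsilon_k,\qquad M_{k-1}+\Lambda_k<0,\qquad\theta_{k+1}=\dots=\theta_{N+1}=0 .$$

At this point,

$$\varphi_k(\theta;t_k)+\Lambda_k\ge64t_k\varepsilon_k>42t_k^2,\qquad \varphi_r(\theta;t_r)+\Lambda_k=t_r<\tfrac32t_k^2\quad(r>k).$$

Moreover $\theta_{k+1}<t_k\theta_k$. Near this point, therefore, $h_t$ is the larger of the two columns at $t$ of level $k$ with $\tau=-1$. One of them equals $h_t$ on a nonempty open set, and so is also a column at $p$.

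The coefficient of $\theta_{k+1}$ in this column is $-128$. In every column at $p$ of a level other than $k$, that coefficient is at least $-109$. So the column has level $k$ at $p$ as well. Comparing constant terms gives $p_k=\pm t_k$, and hence $p_k=t_k$.

Finally, $G_{N+1}(\varepsilon_{N+1})<0$ gives a point where $M_N<-\Lambda_{N+1}$. Near it $h_t=-\Lambda_{N+1}$, so $-\Lambda_{N+1}$ is a column at $p$. Its coefficient of $\theta_{N+1}$ is $-44$, while on the levels $0,\dots,N$ this coefficient is $0$ or $-128$. It is therefore the last column, and $p_{N+1}=0$. ∎

The game $\Gamma_N$ is written with $O(N^3)$ bits, but every rational $u$-minimal strategy has a denominator of more than $3\cdot2^N$ bits. So no algorithm can always output a $u$-minimal strategy, as fractions of binary integers, in time polynomial in the input. The bound also applies to the set relation equilibria and set Shapley equilibria of [4], whose first component is $u$-minimal by definition.

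The last row of $\Gamma_N$ shows that accuracy of the value says very little about accuracy of the strategy. Etessami and Yannakakis [2] found a phenomenon of this kind for three-player Nash equilibria.

**Theorem 3.2. (Almost Minimal Values at Distant Strategies)**
Let $p$ be $u$-minimal for $\Gamma_N$, and put $\tilde p=p+\frac12(e_{N+1}-e_0)$. Then $\tilde p$ is a strategy and

$$F(p)\le^uF(\tilde p)\le^uF(p)+2^{-2^{N+2}}(1,\dots,1),$$

but $\|\tilde p-p'\|_\infty\ge1/2$ for every $u$-minimal $p'$.

*Proof.* We keep the notation of the preceding proof, where $p=t$. Since $p_0>1/2$, the vector $\tilde p$ is a strategy. The last claim follows from $p'_{N+1}=0$.

Write $y=\theta_{N+1}$ and $\varepsilon=p_N^2$. Then $h_{\tilde p}=\max\{h_p,\ y/2-\Lambda_{N+1}\}$, and

$$h_p+\Lambda_{N+1}\ge\max\{0,G_{N+1}(y)\}\ge\max\{0,44y-64\varepsilon\}\ge y/2-\varepsilon .$$

For the last inequality, use the first entry of the maximum if $y\le2\varepsilon$, and the second otherwise. Thus $h_p\le h_{\tilde p}\le h_p+\varepsilon$. The function $h_p+\varepsilon$ corresponds to the set $F(p)+(4\varepsilon,0,\dots,0)$, and $4\varepsilon<2^{2-6\cdot2^N}\le2^{-2^{N+2}}$. ∎

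To pass to losses in $\{0,1\}^d$, we extend the block substitution of [5, Proposition 14] to vector losses.

**Corollary 3.1. (Losses Zero and One)**
If $N\ge1$ and $n\ge149(4N+3)$, there is an $n\times n$ game with losses in $\{0,1\}^n$ in which every $u$-minimal strategy has patience greater than $2^{3\cdot2^N}$.

*Proof.* Add $128$ to every coordinate of every loss of $\Gamma_N$. This does not change the $u$-minimal strategies, and the coordinates now lie in $\{0,\dots,149\}$.

Form a game with rows $(i,a)$ and columns $(j,b)$, where $a,b\in\{0,\dots,148\}$. A coordinate of its loss is $1$ if $(a+b)\bmod149$ is smaller than the same coordinate of $g_{ij}$, and is $0$ otherwise. Let $\hat F$ be its objective map.

For a strategy $x$ of the new game, put $p_i=\sum_ax_{(i,a)}$. The average over $b$ of the columns $(j,b)$ at $x$ is $v_j(p)/149$. Hence $F(p)/149\subset\hat F(x)$, with equality if $x_{(i,a)}$ does not depend on $a$.

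Let $x$ be $u$-minimal, and suppose $F(p')\le^uF(p)$. Put $x'_{(i,a)}=p'_i/149$. Then

$$\hat F(x')=F(p')/149\le^uF(p)/149\le^u\hat F(x).$$

By minimality $\hat F(x)\le^u\hat F(x')$, so $F(p)\le^uF(p')$. Thus $p$ is $u$-minimal. By Theorem 3.1, some $x_{(N,a)}$ lies in $(0,2^{-3\cdot2^N})$.

To reach the stated size, repeat rows and columns and add criteria which are identically zero. Repeating a row only splits a probability into parts, and the other two operations do not affect the order. ∎

Taking $N=\lfloor(n-447)/596\rfloor$ proves the lower bound in Theorem 2.1.

## 4. Existence Theorem for Rational u-Minimal Strategies

In this section, the losses $g_{ij}$ are integer vectors with $\|g_{ij}\|_\infty\le R$, where $R\ge1$ is an integer. Put $C=4mndR$. We say that a vector has *denominator* $D$ if $D$ is a positive integer and $D$ times the vector is integral.

Let $W$ be a finite list of integer vectors in $K$. Start from $\Delta_m$ and, for each $w\in W$ in turn, keep only the minimizers of $h(\cdot,w)$ in the current set. The result is a nonempty polytope $P(W)$, on which $h(\cdot,w)$ is constant for every $w\in W$. By (1.1) and induction along the list,

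$$p\in P(W),\quad p'\in\Delta_m,\quad F(p')\le^uF(p)\quad\Longrightarrow\quad p'\in P(W). \tag{4.1}$$

Let $\mathcal E(W)$ consist of the linear equations

$$p_i=0\quad(1\le i\le m),\qquad\langle w,v_j(p)-v_{j'}(p)\rangle=0\quad(w\in W,\ 1\le j,j'\le n).$$

If the entries of the vectors in $W$ are at most $L\ge1$, each equation has an integer coefficient vector of Euclidean norm at most $2\sqrt m\,dRL\le CL$.

**Lemma 4.1. (Affine Hulls of Faces)**
The affine hull of any nonempty face $\Phi$ of $P(W)$, including $P(W)$ itself, is cut out of the hyperplane $\sum_ip_i=1$ by equations of $\mathcal E(W)$.

*Proof.* Let $E$ be the affine subspace of this hyperplane defined by all equations of $\mathcal E(W)$ which hold throughout $\Phi$. Choose $p\in\Phi$ at which all other equations of $\mathcal E(W)$ fail. Let $U$ be a sufficiently small open ball in $E$ with center $p$. Then $U\subset\Delta_m$. For $w\in W$, the columns attaining $h(p,w)$ stay tied on $E$, so $h(\cdot,w)$ is affine on $U$.

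An affine function which attains its minimum over a ball at the center is constant. Since $p$ survives every step in the construction of $P(W)$, induction shows that $U$ does too. Thus $U\subset P(W)$. The face $\Phi$ contains the center of $U$, so it contains $U$. Hence $E=\operatorname{aff}\Phi$. ∎

We combine this lemma with a consequence of Cramer's rule and Hadamard's inequality:

(∗) Suppose a nonempty affine subspace of codimension $r$ in the hyperplane $\sum_ip_i=1$ is cut out by $r$ homogeneous integer equations, whose coefficient vectors have norms at most $c_1,\dots,c_r$. Then it contains a point with denominator at most $Cc_1\cdots c_r$.

**Theorem 4.1. (Existence of Rational $u$-type Solutions)**
Every $m\times n$ game with losses in $\{-R,\dots,R\}^d$ has a rational $u$-minimal strategy with denominator at most

$$(4mndR)^{m\,2^{m+n+1}} .$$

*Proof.* Enumerate $\mathbf Z^d\cap K$ in order of nondecreasing maximum norm. Let $W_H$ be the initial list of vectors of norm at most $C^H$. We increase $H$ in stages until the dimension of $P(W_H)$ fails to drop.

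*Step 1: the stages.* Put $P_0=\Delta_m$, $J_0=\emptyset$, $T_0=1$ and $S_0=0$. For $k\ge1$, define successively

$$\begin{aligned}
H_k&=S_{k-1}+T_{k-1}+2, & P_k&=P(W_{H_k}),\\
J_k&=\{j\mid v_j\text{ is constant on }P_k\},\\
\alpha_k&=\dim P_{k-1}-\dim P_k, & \beta_k&=|J_k\setminus J_{k-1}|,\\
T_k&=T_{k-1}+\alpha_k(H_k+1), & S_k&=S_{k-1}+\beta_k(T_k+1).
\end{aligned}$$

The numbers $H_k$ are nondecreasing, so $P_k\subset P_{k-1}$ and $J_k\supset J_{k-1}$. Therefore $\sum\alpha_k\le m-1$ and $\sum\beta_k\le n$. Since $T_k+1\le(1+\alpha_k)(H_k+1)$,

$$H_{k+1}+1=(1+\alpha_k)(H_k+1)+\beta_k(T_k+1)\le(1+\alpha_k)(1+\beta_k)(H_k+1).$$

As $H_1+1=4$ and $(1+\alpha_k)(1+\beta_k)\le2^{\alpha_k+\beta_k}$, we obtain

$$H_k+1\le2^{m+n+1}\qquad\text{for all }k\ge1 . \tag{4.2}$$

By Lemma 4.1, $\operatorname{aff}P_k$ is cut out of $\operatorname{aff}P_{k-1}$ by $\alpha_k$ equations of norm at most $C^{H_k+1}$. By (∗), it contains a point with denominator $D_k\le C^{T_k}$. Consequently, for $j\in J_k$, the constant value $u_j$ of $v_j$ on $P_k$ has denominator $D_k$. Also $\|u_j\|_\infty\le R$.

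From now on, fix $k\ge1$ with $\alpha_{k+1}=0$, and put $E=\operatorname{aff}P_k=\operatorname{aff}P_{k+1}$.

*Step 2: generic weights.* For $w\in W_{H_{k+1}}$, let $c(w)$ be the constant value of $h(\cdot,w)$ on $P_{k+1}$. The $n$ affine sets $\{p\in E\mid\langle w,v_j(p)\rangle=c(w)\}$ cover $P_{k+1}$, so one of them equals $E$. That is, for some $j$,

$$\langle w,v_j(p)\rangle=c(w)\qquad\text{for all }p\in E. \tag{4.3}$$

In particular, $D_kc(w)$ is an integer.

For each $j\notin J_k$, choose a nonzero difference $z_j$ of two values of $v_j$ on $E$. Call $w$ *generic* if $\prod_{j\notin J_k}\langle w,z_j\rangle\ne0$. This product is a nonzero polynomial of degree at most $n$, so every translate of $\{0,\dots,n\}^d$ contains a generic vector.

For generic $w\in W_{H_{k+1}}$, the index in (4.3) belongs to $J_k$. Thus $J_k\ne\emptyset$, and for such $w$,

$$c(w)=h_Q(w):=\max_{j\in J_k}\langle w,u_j\rangle . \tag{4.4}$$

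On $K$, the function $h_Q$ is the support function of the $d$-dimensional polyhedron $Q=\operatorname{conv}\{u_j\mid j\in J_k\}-K$.

*Step 3: facets of $Q$.* Let $\langle w,y\rangle\le b$ define a facet of $Q$. Then $w\in K$ and $b=h_Q(w)$. The vector $(w,b)$ spans the solution space of $d$ independent integer equations taken from

$$w_i=0\quad(1\le i\le d),\qquad\langle w,D_ru_j\rangle-D_rb=0\quad(1\le r\le k,\ j\in J_r\setminus J_{r-1}).$$

An equation of the second kind has norm at most $D_r\sqrt{dR^2+1}\le C^{T_r+1}$. By Cramer's rule and Hadamard's inequality, we may scale $(w,b)$ so that $w$ is integral and $\|w\|_\infty\le C^{S_k}$.

Put $L=C^{T_k+1}$, and choose a generic $w'\in Lw+\{0,\dots,n\}^d$. Both $w$ and $w'$ belong to $W_{H_{k+1}}$. If $\|y\|_\infty\le R$, then $|\langle w'-Lw,y\rangle|\le ndR$. So (4.4) gives

$$Lc(w)\le c(w')+ndR=h_Q(w')+ndR\le Lh_Q(w)+2ndR .$$

Hence $c(w)-h_Q(w)<C^{-T_k}\le1/D_k$. Both $D_kc(w)$ and $D_kh_Q(w)$ are integers, so $c(w)\le h_Q(w)=b$.

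*Step 4: conclusion.* By Step 3, $F(p)\subset Q$ for every $p\in P_{k+1}$. Since $u_j\in F(p)$ for $j\in J_k$, we have $F(p)-K=Q$ for all these $p$. By (4.1), every point of $P_{k+1}$ is $u$-minimal. By Lemma 4.1, (∗) and (4.2), a vertex of $P_{k+1}$ has denominator at most

$$C^{1+(m-1)(H_{k+1}+1)}\le C^{m\,2^{m+n+1}}.\qquad∎$$

Taking $m=n=d$ and $R=1$ proves the upper bound in Theorem 2.1.

The proof shows that finitely many linear scalarizations, applied in succession, always produce $u$-minimal strategies. Their weights may have to be exponentially long, however many of them are used.

**Corollary 4.1. (Size of Weights)**
Let $W$ be a finite list of integer vectors in $K$ with entries at most $L\ge1$. If every point of $P(W)$ is $u$-minimal for $\Gamma_N$, then

$$\log_2L\ge\frac{3\cdot2^N}{N+2}-O(\log N).$$

*Proof.* By Lemma 4.1 and (∗), a vertex of $P(W)$ has a denominator of at most $(CL)^{N+2}$, where $C=O(N^3)$. By Theorem 3.1, this denominator exceeds $2^{3\cdot2^N}$. ∎

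Our construction uses one new criterion for each squaring. We do not know whether, for a fixed number $d\ge2$ of criteria, a $u$-minimal strategy of polynomial length always exists.
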